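# The Laws of Usable Information for Polynomial-Time Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive $\mathcal V$-entropy is the best log-loss that an observer can reach with models from a family $\mathcal V$. We determine which laws of information theory it obeys when $\mathcal V$ consists of all models with efficiently computable likelihoods. A Shannon inequality survives if it bounds one entropy from above by a nonnegative combination of entropies that mention no further variables. If injective one-way functions exist, these inequalities imply every law, linear or not, that holds in the presence of arbitrary side information. More precisely, the attainable vectors of $\mathcal V$-entropies of $k$ strings are, to leading order, exactly the coordinatewise maxima of Shannon entropy vectors of subtuples. Under standard public-key assumptions the same holds without side information. It follows that no linear identity holds, and that infinitely many inequalities are needed once $k\ge4$. For observers that must also sample from their predictions, we show in the random oracle model that two elementary rules are complete.

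## 1 Introduction

Information theory owes much of its reach to its algebra. A few identities and inequalities turn knowledge of some entropies into knowledge of others. Xu et al. (2020) adapted entropy to bounded observers by restricting prediction to a family $\mathcal V$, and observed that this algebra breaks down. They asked whether it can be recovered for a natural family, and proposed the polynomial-time computable predictors as a candidate.

Two examples show what is at stake. Suppose each pair among three strings can be modeled efficiently with loss $N$. Can the triple be modeled with loss $3N/2$? Suppose instead that each of two strings costs $N$ bits even when the other is given. Must the pair cost $2N$? For Shannon entropy both answers are yes. For efficient observers we will see that the first answer is yes and the second is no.

Earlier work examines individual laws, chiefly the chain rule, and ties their failure to cryptography (Hirahara et al., 2023; Finzi et al., 2026). We classify all the laws, for any number of variables. Call an inequality

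$$H(X_A\mid X_B)\le\sum_t c_t\,H(X_{A_t}\mid X_{B_t}),\qquad c_t\ge0,\quad A_t\cup B_t\subseteq A\cup B,$$

a *basic law* if it is true for Shannon entropy. Every basic law holds for efficient observers, with no error term and a constant-factor increase in model size (Theorem 1). Our main result is the converse (Theorem 2). Under standard assumptions, **every** table of numbers that satisfies the basic laws is the table of usable entropies of an efficiently samplable source.

The proof gives these tables a simple description. A source can be indistinguishable from several distributions whose Shannon entropies are unrelated. In each prediction task the observer must then pay the largest of the competing entropies. We build sources that also carry a certificate that only one of these explanations applies, without revealing which. The observer then pays the maximum and no more.

## 2 Definitions and Notations

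Logarithms are in base 2. We consider random binary strings $X_1,\dots,X_k$ and $Z$ of fixed lengths. The *context* $Z$, which may be empty, is side information available in every prediction task. We write $X_A=(X_i)_{i\in A}$.

A *term* is a pair $e=(A|B)$ of disjoint subsets of $[k]$ with $A\neq\varnothing$. Its *scope* is $\mathrm{sc}(e)=A\cup B$. We abbreviate $(A|\varnothing)$ to $(A)$. All vectors below are indexed by the $3^k-2^k$ terms.

**Definition 1 (Efficient predictive family).** A *score* of size $s$ is a Boolean circuit with at most $s$ non-input gates that outputs a fixed-point number $\ell(y|x)\ge0$ and satisfies

$$\sum_y2^{-\ell(y|x)}\le1\quad\text{for every }x.\tag{1}$$

It defines the prediction $f[x](y)=2^{-\ell(y|x)}$, with any remaining mass on a symbol $\bot$ that never occurs in the data. The family $\mathcal V_s$ consists of these predictors, with $f[\varnothing]$ given by a second score of size $s$. Its conditional $\mathcal V$-entropy is

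$$H_s(A|B)=\inf_{\ell\text{ of size }s}\mathbb E\,\ell(X_A\mid X_B,Z).$$

Hard-wiring $x$ shows that $\mathcal V_s$ has the optional ignorance property required by Xu et al. Condition (1) admits exact log-likelihoods, prefix code lengths, and energy functions with a known bound on the partition function.

**Definition 2 (Profile).** A *source* is a sequence of tuples $(X_1,\dots,X_k,Z)$, indexed by $\lambda$, of total length $\mathrm{poly}(\lambda)$. It is *samplable* if polynomial-size circuits generate it. It has *profile* $d$ if, for some scale $N=N(\lambda)\to\infty$ and every term $e$,

$$\lim_{c\to\infty}\ \limsup_{\lambda\to\infty}\left|\frac{H_{\lambda^c}(e)}{N}-d(e)\right|=0 .$$

Let $\Gamma_k$ be the closure of the set of Shannon vectors $h(A|B)=H(Y_A\mid Y_B)$ of finite-valued random variables. It is a convex cone (Zhang & Yeung, 1997). By convexity, allowing a context adds no new Shannon vectors.

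**Definition 3 (Basic law).** A *basic law* for the term $e_0$ is an inequality

$$d(e_0)\le\sum_{e:\ \mathrm{sc}(e)\subseteq\mathrm{sc}(e_0)}c_e\,d(e),\qquad c_e\ge0,\tag{2}$$

that holds on $\Gamma_k$. We write $\mathcal L_k$ for the cone of nonnegative vectors that satisfy all basic laws.

### 2.1 Important special cases

The following are basic laws:

- Half of the chain rule: $d(12)\le d(1)+d(2|1)$.
- Nonnegativity of conditional information: $d(1|23)\le d(1|3)$.
- Shearer's inequality: $d(123)\le\frac12\big(d(12)+d(13)+d(23)\big)$.

Monotonicity, $d(1)\le d(12)$, violates the scope condition. Submodularity, the other half of the chain rule, and $d(1|2)+d(2|1)\le d(12)$ each have two terms on the smaller side.

For two variables, $\mathcal L_2$ is defined by

$$0\le d(1|2)\le\min\{d(1),d(12)\},\qquad d(12)\le d(2)+d(1|2),$$

and the same inequalities with the indices exchanged. This follows by testing (2) on the three generators of $\Gamma_2$: a bit held by the first variable, by the second, or by both.

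## 3 Properties of polynomial-time $\mathcal V$-entropy

### 3.1 The laws that survive

**Theorem 1.** For every basic law (2) with dyadic rational coefficients there is a constant $C$ such that, for every distribution and every $s$,

$$H_{Cs}(e_0)\le\sum_e c_eH_s(e).$$

Consequently every profile lies in $\mathcal L_k$.

The predictor on the left is a weighted product of the predictors on the right. The Shannon inequality guarantees that this product has total mass at most one, so no partition function has to be computed.

### 3.2 On the geometry of the basic laws

For $h\in\Gamma_k$ and $T\subseteq[k]$, put $h^T(e)=h(e)$ if $\mathrm{sc}(e)\subseteq T$, and $h^T(e)=0$ otherwise.

**Proposition 1.** A vector $d$ lies in $\mathcal L_k$ if and only if it is a coordinatewise maximum

$$d=\max_{1\le j\le m}h_j^{T_j},\qquad h_j\in\Gamma_k,\quad T_j\subseteq[k].\tag{3}$$

Moreover, for every $d\in\mathcal L_k$ and every term $e_0$ there is $h\in\Gamma_k$ with $h^{\mathrm{sc}(e_0)}\le d$ and $h(e_0)=d(e_0)$.

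## 4 Completeness of the basic laws

All cryptographic assumptions are against polynomial-size circuits.

**Theorem 2 (Main theorem).** Let $k\ge1$.

1. If injective one-way functions exist, the set of profiles is exactly $\mathcal L_k$. Every $d\in\mathcal L_k$ is attained by a samplable source for which
$$H_{\lambda^c}(e)=(d(e)+o(1))\,N$$
for all terms $e$ and all sufficiently large constants $c$.
2. The same conclusion holds with empty context if there exist perfectly correct leveled homomorphic encryption and perfectly sound non-interactive witness-indistinguishable proofs.

The primitives in part 2 follow from the learning with errors and decisional linear assumptions. Appendix A.3 states them precisely.

For example, the all-ones vector has the form (3). So there are $k$ strings such that each costs $N$ bits given all the others, while the whole tuple also costs $N$ bits. Every inequality listed as non-basic in Section 2.1 fails for some vector of the form (3).

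### 4.1 On linear laws

By Theorem 2, the linear laws of usable entropy are the inequalities valid on $\mathcal L_k$.

**Corollary 1.**

1. An inequality $\sum_e a_ed(e)\ge0$ is valid on $\mathcal L_k$ if and only if it is a nonnegative combination of basic laws, at most one for each term.
2. No nonzero linear identity is valid on $\mathcal L_k$.
3. Let $d\in\mathcal L_k$ and $\Delta\ge0$. Suppose that $d(S)+d([k]\setminus S\mid S)\le d([k])+\Delta$ for all proper nonempty $S$. Then some $h\in\Gamma_k$ satisfies $d(S)-\Delta\le h(S)\le d(S)$ for all nonempty $S$.
4. Finitely many linear inequalities define $\mathcal L_k$ if and only if $k\le3$.

Part 3 shows that failure of the chain rule accounts for every departure from Shannon's theory. If a source nearly obeys the chain rule, it nearly obeys every information inequality, including those that do not follow from submodularity (Zhang & Yeung, 1998).

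### 4.2 On pseudoentropy

The construction also classifies a cryptographic notion, the Shannon version of relaxed HILL entropy (Håstad et al., 1999; Reyzin, 2011). Say that a source has *pseudoentropy profile* $d$ if the following holds for each term $(A|B)$. Every sequence $(X'_A,X'_B,Z')$ indistinguishable from $(X_A,X_B,Z)$ satisfies $H(X'_A\mid X'_B,Z')\le(d(A|B)+o(1))N$, and some such sequence attains equality.

**Corollary 2.** Under the hypothesis of either part of Theorem 2, the set of pseudoentropy profiles is $\mathcal L_k$. Under that of part 2, empty context suffices.

### 4.3 On the need for an assumption

Some hardness assumption is unavoidable for samplable sources. The next statement adapts known inversion arguments to Definition 1.

**Theorem 3.** Suppose that one-way functions do not exist, even infinitely often. That is, every polynomial-size circuit family can be inverted by polynomial-size circuits, with any inverse-polynomial error, for all large $\lambda$. Then for every samplable source there is $c$ such that, for all terms and all large $\lambda$,

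$$0\le H_{\lambda^c}(A|B)-H(X_A\mid X_B,Z)\le9 .$$

In particular, every profile of a samplable source lies in $\Gamma_k$.

## 5 Structure learning with $\mathcal V$-information

The algorithm of Xu et al. finds the directed spanning tree $g$ that maximizes the total $\mathcal V$-information $C(g)$ of its edges. One might hope to do better by combining the pairwise models in other ways, for instance along cycles or with fractional weights. By Theorem 2, the next corollary shows that no method can guarantee a smaller joint loss from the same measurements.

**Corollary 3.** Fix numbers $0\le q_{j|i}\le q_j$ for $i\ne j$, and let $C(g)=\sum_{(i\to j)\in g}(q_j-q_{j|i})$. Then

$$\max\big\{d([k]):d\in\mathcal L_k,\ d(j)=q_j,\ d(j|i)=q_{j|i}\big\}=\sum_jq_j-\max_gC(g).$$

## 6 Observers that must also generate

A score only has to recognize a good candidate. For a one-way permutation $F$, it predicts $X$ from $F(X)$ almost perfectly by checking the preimage. The one-way function example of Xu et al. therefore needs an observer that can also produce its predictions. We classify the laws for such observers in the random oracle model.

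A *generative predictor* of size $s$ is a pair of oracle circuits of size $s$, fixed before the oracle is drawn. The *sampler* receives $x$ and outputs a random string or $\bot$. The *evaluator* receives $(x,y)$ and returns the exact probability that the sampler outputs the string $y$, for every input and oracle. Sources may use the oracle, and the loss is also averaged over it. Profiles are then defined as before.

**Theorem 4.** In the random oracle model, the profiles for generative predictors, with context allowed, are exactly the nonnegative vectors satisfying

$$d(A\cup A'\mid B)\le d(A|B)+d(A'\mid A\cup B),\tag{4}$$

$$d(A\setminus S\mid B\cup S)\le d(A|B)\qquad(A\not\subseteq S).\tag{5}$$

Here even Shearer's inequality fails: take $d(123)=2$ and all other terms equal to 1.

## 7 Related work

**Information under resource bounds.** Kolmogorov complexity obeys the same linear inequalities as Shannon entropy (Hammer et al., 2000). These inequalities persist under polynomial space overhead (Bauwens et al., 2022). Under time bounds, attention has centered on the chain rule. Its average-case version characterizes the non-existence of one-way functions (Hirahara et al., 2023; 2024), and Theorem 3 is an analogue of one direction of those results. Kabanets & Kolokolova (2025) study worst-case versions. Finzi et al. (2026) show that time-bounded entropy can be increased by computation and can depend on the order of the data. We know of no earlier description of all the laws of a time-bounded entropy.

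**Pseudoentropy.** The link between prediction loss and indistinguishability from high-entropy distributions is developed by Vadhan & Zheng (2012), Hu & Vadhan (2025) and Gopalan et al. (2026). Our lower bounds use its easy direction. Krenn et al. (2014) refute the leakage chain rule for conditional HILL entropy. Hsiao et al. (2007) combine pseudorandom strings with zero-knowledge proofs to separate two entropy notions, a precursor of our second construction.

**Information inequalities.** The normalization argument in Theorem 1 is the duality between entropy inequalities and Brascamp–Lieb inequalities (Carlen & Cordero-Erausquin, 2009). Inequalities of the form (2) also govern the size of database joins under degree constraints (Abo Khamis et al., 2017). In that literature, sums of shared bits are known to be extremal for simple constraints (see Im et al., 2025), as they are in Corollary 3.

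**Cryptographic techniques.** Our first construction combines the counting argument of Naor (1991) with the constrained keys of Bellare & Micali (1989). The second uses witness switching (Feige & Shamir, 1990) and the shortening of proofs by homomorphic encryption (Gentry et al., 2015). Theorem 4 uses an encoding argument in the style of Gennaro & Trevisan (2000).

## 8 Conclusion

Polynomial-time usable information has an algebra, and it can be described completely. Without cryptography, samplable sources follow Shannon's laws. With standard cryptography, the possible entropies are the maxima of Shannon vectors of subtuples, and every law follows from multiplying models together.

## A Proofs

We use two elementary facts.

*Gibbs' inequality.* If $\ell$ satisfies (1), then $\mathbb E\,\ell(Y|X)\ge H(Y\mid X)$ under every distribution.

*Clipping.* Suppose $\ell$ satisfies (1), possibly with the value $\infty$, and $y$ has $a$ bits. Then $\min(\ell,a)+1$ also satisfies (1). A clipped polynomial-size score is polynomially bounded, so its expectations under indistinguishable distributions differ negligibly.

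### A.1 Proof of Theorem 1

Write $e_0=(A|B)$. For each term with $c_e>0$ take a score $\ell_e$ of size $s$, and set $\ell=\sum_ec_e\ell_e$. By the scope condition, $\ell$ depends only on $(x_A,x_B,z)$. It is computed exactly by a constant number of shifts and additions, so it has size $O(s)$.

To verify (1), fix $(x_B,z)$ and let $M=\sum_{x_A}2^{-\ell}$. Let $P$ be the distribution that gives $x_A$ probability $2^{-\ell}/M$ and keeps all other variables constant. Let $h$ be its Shannon vector. Then

$$\log M=h(e_0)-\sum_ec_e\,\mathbb E_P\ell_e\le h(e_0)-\sum_ec_eh(e)\le0,$$

by Gibbs' inequality and (2). So $\ell$ is a score, and taking expectations under the data distribution proves the inequality.

Dividing by $N$ and taking limits shows that profiles obey all dyadic basic laws. Rounding coefficients upward keeps a law basic, so profiles obey all basic laws. ∎

### A.2 Proof of Proposition 1

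Suppose $d$ has the form (3), and consider a basic law with $d(e_0)>0$. Choose $j$ attaining the maximum at $e_0$. Then $\mathrm{sc}(e_0)\subseteq T_j$, so $h_j(e)\le d(e)$ for every term in the law. Hence

$$d(e_0)=h_j(e_0)\le\sum_e c_eh_j(e)\le\sum_e c_ed(e).$$

Conversely, let $d\in\mathcal L_k$ and fix $e_0$. Restrict all vectors to the terms with scope inside $\mathrm{sc}(e_0)$, and define

$$\mathcal C=\{(u,t):\text{ some }h\in\Gamma_k\text{ has }h\le u\text{ and }h(e_0)\ge t\}.$$

This is a convex cone. It is closed, because we may take the variables outside $\mathrm{sc}(e_0)$ to be constant, and then $0\le h\le u$ confines $h$ to a compact set.

If $(d,d(e_0))\notin\mathcal C$, separation gives $(c,\alpha)$ with $\langle c,u\rangle\ge\alpha t$ on $\mathcal C$ and $\langle c,d\rangle<\alpha d(e_0)$. Since $(u,0)\in\mathcal C$ for all $u\ge0$, we have $c\ge0$, and therefore $\alpha>0$. Since $(h,h(e_0))\in\mathcal C$ for all $h\in\Gamma_k$, the coefficients $c/\alpha$ form a basic law. The vector $d$ violates it, a contradiction.

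This proves the last assertion. Taking the maximum of the resulting vectors $h^{\mathrm{sc}(e_0)}$ over all $e_0$ gives (3). ∎

### A.3 Proof of Theorem 2

By Theorem 1 and Proposition 1, it suffices to realize a vector of the form (3). We may assume $m\ge2$, and we call each $j\in[m]$ a *layer*.

Let $r=\lceil\log\lambda\rceil$. For each $\lambda$ choose maps $\phi_{j,i}:\{0,1\}^r\to\{0,1\}^r$ such that, for uniform $U$, the Shannon vector of $(\phi_{j,i}(U))_{i\in[k]}$ tends to $h_j$ as $\lambda\to\infty$. This is possible because distributions with dyadic probabilities are dense, and the accuracy may improve arbitrarily slowly. The maps have polynomial-size tables. We apply them letter by letter to strings of $N$ letters of $r$ bits each.

Let $N\ge\lambda^2$ be a polynomial, and let $G:\{0,1\}^\lambda\to\{0,1\}^{rN}$ be a pseudorandom generator. One exists under either hypothesis (Håstad et al., 1999). Draw independent uniform seeds $\sigma_1,\dots,\sigma_m$ and put

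$$R_j=G(\sigma_j),\qquad Y_{j,i}=\phi_{j,i}(R_j),\qquad Y_i=(Y_{1,i},\dots,Y_{m,i}).$$

An observer who saw only the $Y_i$ would pay for all the layers. The following device reduces the sum to a maximum.

**Definition 4 (Selector).** A *selector* consists of a polynomial-size sampler and a polynomial-size test $\mathrm{Ver}$. Given the seeds, the sampler produces a *header* $W$ and *certificates* $K_1,\dots,K_k$. We require three properties.

- **(S1)** $\mathrm{Ver}(W,i,Y_i,K_i)$ always accepts.
- **(S2)** For every string $w$ there is a layer $j(w)$ with the following property. For each $i$, a pair $(y_i,\kappa_i)$ accepted by $\mathrm{Ver}(w,i,\cdot,\cdot)$ is uniquely determined by its component $y_{j(w),i}$.
- **(S3)** For each $j$, the tuple $\big(W,(Y_i,K_i)_i,(\sigma_l)_{l\ne j}\big)$ is indistinguishable from the corresponding tuple in an *experiment $j$* of the following kind. The string $R_j$ is uniform, and $Y_{j,i}=\phi_{j,i}(R_j)$. There is a random variable $\Omega$ with $I(R_j;\Omega)=o(N)$ that determines $W$ and $(\sigma_l)_{l\ne j}$. Each $(Y_i,K_i)$ is a function of $(\Omega,Y_{j,i})$.

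The theorem follows from three lemmas.

**Lemma 1.** Given a selector, the source

$$X_i=\big(Y_i,\ K_i,\ (\sigma_j)_{j:\,i\notin T_j}\big),\qquad Z=W$$

satisfies $H_{\lambda^c}(e)=(d(e)+o(1))N$ for all terms $e$ and all large $c$. If $|W|=o(N)$, the same holds with empty context after appending $W$ to every $X_i$.

*Proof.* We treat both versions together. Fix $e=(A|B)$ and let $J=\{j:A\cup B\subseteq T_j\}$. Then $d(e)=\max_{j\in J}h_j(e)$, where an empty maximum is zero. The tuple $X_{A\cup B}$ contains a copy of $\sigma_j$ exactly when $j\notin J$.

*Lower bound.* Let $j\in J$. Then $(X_A,X_B,Z)$ is assembled from the tuple in (S3). In experiment $j$, the pair $(X_B,Z)$ is a function of $(Y_{j,B},\Omega)$, and $X_A$ contains $Y_{j,A}$. In that experiment, therefore,

$$\begin{aligned}H(X_A\mid X_B,Z)&\ge H(Y_{j,A}\mid Y_{j,B},\Omega)\\&\ge H(Y_{j,A}\mid Y_{j,B})-I(R_j;\Omega)=(h_j(e)-o(1))N.\end{aligned}\tag{6}$$

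Clip any polynomial-size score, which raises its loss by at most 1. By Gibbs' inequality its loss in experiment $j$ is at least (6). Its loss on the real source differs negligibly. Now maximize over $j\in J$.

*Upper bound.* For $j\in J$, let $L_j(y_{j,A}\mid y_{j,B})$ be the negative conditional log-likelihood that applies when $R_j$ is uniform. Compute it letter by letter from a table, with entries rounded up to multiples of $2^{-\lambda}$ and the value $\infty$ for impossible letters. Then $L_j$ satisfies (1).

Call the seeds and any header copies inside $x_A$ its *short fields*. Their total length is $D=o(N)$. Given $(x_A,x_B,z)$, read $w$ and each $\sigma_j$ with $j\notin J$ from its first occurrence. Call the input *valid* if, for every $i\in A$,

- $\mathrm{Ver}(w,i,y_i,\kappa_i)$ accepts, and
- $y_{j,i}=\phi_{j,i}(G(\sigma_j))$ for all $j\notin J$.

Define

$$\ell(x_A\mid x_B,z)=\begin{cases}D+\max_{j\in J}L_j(y_{j,A}\mid y_{j,B})&\text{on valid inputs,}\\ \infty&\text{otherwise.}\end{cases}$$

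To check (1), fix arbitrary $x_B$, $z$ and short fields. This fixes $w$ and the seeds that are read. By (S2), a valid $x_A$ is now determined by $y_{j(w),A}$.

- If $j(w)\notin J$, validity also fixes $y_{j(w),A}$. At most one $x_A$ is valid, and its mass is at most $2^{-D}$.
- If $j(w)\in J$, then $\ell\ge D+L_{j(w)}$. The total mass is again at most $2^{-D}$.

Summing over the $2^D$ values of the short fields proves (1). The circuit never needs to know $j(w)$.

Real inputs are always valid, by (S1). If all $R_j$ were uniform, each $L_j$ would be a sum of $N$ independent variables in $[0,r]$, with total mean $(h_j(e)+o(1))N$. Bounding each deviation by its standard deviation would give

$$\mathbb E\max_{j\in J}L_j\le\max_{j\in J}\mathbb EL_j+mr\sqrt N=(d(e)+o(1))N.$$

The maximum is an efficiently computable function of $R_1,\dots,R_m$, bounded by $rN$. Its expectation therefore changes negligibly when $R_j=G(\sigma_j)$. Clipping $\ell$ gives the required score. ∎

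**Lemma 2.** If injective one-way functions exist, there is a selector.

*Proof.* Let $F$ be an injective one-way function. Commit to a bit $b$, using coins $(x,v)$, by $(F(x),v,\langle x,v\rangle\oplus b)$, and commit to strings bit by bit. This scheme $\mathrm{Com}$ is hiding (Goldreich & Levin, 1989). A commitment determines both the message and the coins.

Let $G_0:\{0,1\}^\lambda\to\{0,1\}^{5\lambda}$ be a pseudorandom generator. At most $2^{4\lambda}$ strings are the XOR of four outputs of $G_0$. Fix a string $\omega\in\{0,1\}^{5\lambda}$ that is not.

A *lock* is a pair $(\alpha,\gamma)$. A *key* to it is a pair $(\tau,\rho)$ with $\alpha=G_0(\tau)$ and $\gamma=\mathrm{Com}(\tau;\rho)$. Every lock has at most one key.

A *position* $p=(j,i,t)$ names the $t$-th bit of $Y_{j,i}$, written $Y[p]$. A *conflict* is a pair $Q=\{p,p'\}$ of positions in different layers. There are polynomially many conflicts.

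*Construction.* For each conflict $Q$ the header holds four locks, indexed by $(Q,p,b)$ with $p\in Q$ and $b\in\{0,1\}$. Let $p_Q$ be the first position of $Q$, and call the lock $(Q,p_Q,1-Y[p_Q])$ *dead*. Generate the other three locks from fresh uniform keys. For the dead lock, let $\gamma$ be a fresh commitment to $0^\lambda$, and choose $\alpha$ so that the four first components XOR to $\omega$.

The certificate $K_i$ lists the key to $(Q,p,Y[p])$ for every position $p$ of variable $i$ and every conflict $Q\ni p$. The test checks the XOR condition for all conflicts, and checks that the listed keys open the locks selected by $y_i$. Property (S1) is immediate.

*Property (S2).* If $w$ fails an XOR condition, nothing is accepted. Otherwise, call a position $p$ *ambiguous* if both $(Q,p,0)$ and $(Q,p,1)$ have keys for every $Q\ni p$. Two ambiguous positions in different layers would form a conflict whose four locks all have keys. Then $\omega$ would be the XOR of four outputs of $G_0$, which is impossible.

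So all ambiguous positions lie in one layer $j(w)$. Every bit outside that layer has at most one acceptable value. Hence $y_{j(w),i}$ determines $y_i$, and uniqueness of keys then determines $\kappa_i$.

*Property (S3).* We first show that the choice of $p_Q$ within $Q$ is hidden, even given the seeds and all certificates. Fix the seeds and a conflict. The two locks selected by $Y$, together with their keys, have the same distribution under either choice. Fix them, and let $\omega'$ be the XOR of $\omega$ with their first components. The other two locks are

$$\big(G_0(\tau),\mathrm{Com}(\tau)\big)\quad\text{and}\quad\big(\omega'\oplus G_0(\tau),\mathrm{Com}(0^\lambda)\big),$$

in an order determined by $p_Q$. Neither $\tau$ nor the coins of these commitments appear anywhere else.

By hiding, we may replace $\mathrm{Com}(\tau)$ by $\mathrm{Com}(0^\lambda)$. We may then replace $G_0(\tau)$ by a uniform string. The resulting distribution is invariant under exchanging the two locks. A hybrid argument over the conflicts proves the claim.

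Now fix $j$. Change each $p_Q$ to the first position of $Q$ outside layer $j$, which exists by the definition of a conflict. The seed $\sigma_j$ enters the tuple in (S3) only through $R_j$, so we may next make $R_j$ uniform. This is experiment $j$.

Let $\Omega$ consist of the other seeds and all the coins used for locks. It is independent of $R_j$. The dead locks are now chosen without reference to layer $j$, so $\Omega$ determines $W$. Together with $Y_{j,i}$ it determines $Y_i$ and $K_i$. ∎

For part 2 we use the following primitives.

- **Leveled homomorphic encryption** is a semantically secure public-key scheme with a depth parameter $D_0$. Key generation, encryption of $\lambda$-bit messages and decryption take time $\mathrm{poly}(\lambda,D_0)$. A deterministic polynomial-time algorithm $\mathrm{Eval}$ outputs ciphertexts of length $\mathrm{poly}(\lambda,D_0)$. For all coins and every one-output circuit $E$ of depth at most $D_0$, the ciphertext $\mathrm{Eval}(pk,E,\mathrm{Enc}(pk,\sigma))$ decrypts to $E(\sigma)$. Such schemes follow from learning with errors, with truncated noise (Brakerski & Vaikuntanathan, 2011).
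- **Non-interactive witness-indistinguishable proofs** are one-message proofs for NP, without setup, with perfect completeness and perfect soundness. Proofs of one statement made from two different witnesses are indistinguishable. They follow from the decisional linear assumption (Groth et al., 2012).

**Lemma 3.** Given these primitives, there is a selector with $|W|=o(N)$, for suitable $N$ and $G$.

*Proof.* Let $G(\sigma)$ list the values at $1,2,\dots$ of a pseudorandom function with key $\sigma$ (Goldreich et al., 1986). Let $E_{j,i,y}$ be the circuit that tests, on input $\sigma$, whether $\phi_{j,i}(G(\sigma))=y$. The letters can be tested in parallel. For large $\lambda$, the depth is therefore bounded by a polynomial $D_0(\lambda)$ that does not depend on the choice of the polynomial $N$.

*Construction.* For each layer, generate a key pair and compute

$$ct_j=\mathrm{Enc}(pk_j,\sigma_j),\qquad v_{j,i}=\mathrm{Eval}(pk_j,E_{j,i,Y_{j,i}},ct_j).$$

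Call a block $(pk_j,ct_j,(v_{j,i})_i)$ *honest* if some seed and coins generate $(pk_j,sk_j)$ and $ct_j$, and every $v_{j,i}$ decrypts to 1 under $sk_j$. This is an NP statement of size $\mathrm{poly}(\lambda,D_0)$.

The header consists of the $m$ blocks and a proof that at least $m-1$ of them are honest, made from witnesses for the first $m-1$. Its length is at most $\lambda^{c_0}$ for a constant $c_0\ge1$ independent of $N$. Take $N=\lambda^{c_0+1}$.

The certificates are empty. The test verifies the proof and checks that $v_{j,i}=\mathrm{Eval}(pk_j,E_{j,i,y_{j,i}},ct_j)$ for all $j$. All real blocks are honest, so (S1) holds.

*Property (S2).* If the proof in $w$ is rejected, nothing is accepted. Otherwise there is a layer $j(w)$ outside which all blocks are honest. For each $l\ne j(w)$, fix a witness with seed $\sigma$. If $y_i$ is accepted, perfect correctness gives $E_{l,i,y_{l,i}}(\sigma)=1$. Thus $y_{l,i}=\phi_{l,i}(G(\sigma))$ is determined by $w$.

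*Property (S3).* Fix $j$ and make three changes, always computing the $v_{j,i}$ by $\mathrm{Eval}$.

1. Make the proof from the witnesses for the blocks other than $j$. This uses witness indistinguishability.
2. Replace $ct_j$ by an encryption of $0^\lambda$. This uses semantic security, since the secret key and coins of block $j$ are no longer needed.
3. Make $R_j$ uniform. This uses pseudorandomness, since $\sigma_j$ now enters only through $R_j$.

Take $\Omega=(W,(\sigma_l)_{l\ne j})$. It has $o(N)$ bits, so $I(R_j;\Omega)=o(N)$. The remaining conditions are immediate. ∎

Lemmas 1 and 2 prove part 1 of Theorem 2. Lemmas 1 and 3 prove part 2. ∎

### A.4 Proof of Corollary 1

For nonempty $U\subseteq[k]$, let $b_U\in\Gamma_k$ be the Shannon vector of one fair bit held by the variables in $U$. Thus $b_U(A|B)=\mathbf 1[A\cap U\ne\varnothing,\ B\cap U=\varnothing]$.

**(2)** Identify pairs of disjoint sets with $\{\text{in }A,\text{ in }B,\text{ in neither}\}^k$. For $U\subseteq T$, let $\psi_{U,T}=\mathbf 1[A\cup B\subseteq T,\ B\cap U=\varnothing]$. These $3^k$ functions are the tensor products of the independent vectors $(0,0,1)$, $(1,0,1)$ and $(1,1,1)$, so they are independent.

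For nonempty $U\subseteq T$ we have $b_U^T=\psi_{U,T}-\psi_{\varnothing,T\setminus U}$, and this function vanishes when $A=\varnothing$. So the $b_U^T$ are $3^k-2^k$ independent vectors in $\mathcal L_k$. Hence $\mathcal L_k$ has an interior point $d^\circ$.

**(1)** Let $\mathcal K_{e_0}$ be the set of coefficient vectors that are valid on $\Gamma_k$, are supported on terms with scope inside $\mathrm{sc}(e_0)$, and are nonnegative except possibly at $e_0$. This closed convex cone consists of the nonnegative multiples of basic laws for $e_0$. It includes $d(e_0)\ge0$, in the form $d(e_0)\le2d(e_0)$.

By duality, the inequalities valid on $\mathcal L_k$ form the closure of $\sum_{e_0}\mathcal K_{e_0}$. Since $d^\circ$ is interior, there is $\eta>0$ with $\langle a,d^\circ\rangle\ge\eta\|a\|$ for every valid $a$. In a convergent sequence of such sums, the summands therefore stay bounded. Passing to a subsequence shows that the sum of the cones is closed.

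**(3)** Proposition 1 with $e_0=([k])$ gives $h\le d$ with $h([k])=d([k])$. For proper nonempty $S$,

$$h(S)=h([k])-h([k]\setminus S\mid S)\ge d([k])-d([k]\setminus S\mid S)\ge d(S)-\Delta .$$

**(4)** For $k\le3$, the cone $\Gamma_k$ is polyhedral (Zhang & Yeung, 1997). Hence so is each $\mathcal K_{e_0}$, and so is $\mathcal L_k$. By part 3, $\Gamma_k$ is the intersection of $\mathcal L_k$ with the subspace defined by the chain rule identities. For $k\ge4$, $\Gamma_k$ is not polyhedral (Matúš, 2007), so neither is $\mathcal L_k$. ∎

### A.5 Proof of Corollary 2

Given a basic law, take a sequence that attains the pseudoentropy of $e_0$. Its marginals are indistinguishable from the corresponding real marginals. Applying the Shannon inequality to this sequence proves the law for $d$.

Conversely, consider the source of Lemma 1. The score constructed there has loss at most $(d(e)+o(1))N$ on every indistinguishable sequence. By Gibbs' inequality, this bounds the conditional entropy of that sequence. The bound is attained by (6), or by the source itself if $J$ is empty. ∎

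### A.6 Proof of Corollary 3

Each tree $g$ gives a basic law, which evaluates to $d([k])\le\sum_jq_j-C(g)$.

For the converse, add a vertex $0$. Give the arc $0\to j$ weight $q_j$ and the arc $i\to j$ weight $q_{j|i}$. Since $q_{j|i}\le q_j$, some minimum-weight spanning arborescence rooted at $0$ has only one arc leaving $0$. The minimum weight is therefore $\mu=\sum_jq_j-\max_gC(g)$.

The min-max theorem for arborescences (Edmonds, 1967) provides numbers $\beta_U\ge0$, for nonempty $U\subseteq[k]$, with two properties. They sum to $\mu$, and the weight of each arc is at least the sum of $\beta_U$ over the sets $U$ that it enters. Hence $h=\sum_U\beta_Ub_U$ satisfies $h(j)\le q_j$, $h(j|i)\le q_{j|i}$ and $h([k])=\mu$.

Let $d$ be the maximum of $h$, all the vectors $q_jb_{\{j\}}^{\{j\}}$, and all the vectors $q_{j|i}b_{\{j\}}^{\{i,j\}}$. It lies in $\mathcal L_k$, has the prescribed values, and has $d([k])\ge\mu$. ∎

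### A.7 Proof of Theorem 3

The lower bound is Gibbs' inequality. For the upper bound write $Y=X_A$ and $X=(X_B,Z)$. Let $n\ge\lambda$ be a polynomial bound on their total length, and let $\delta=n^{-2}$.

Under the hypothesis, almost uniform preimages of efficient functions can be sampled efficiently, to any inverse-polynomial statistical error (Impagliazzo & Luby, 1989). Applied to the sampler of the source, this gives a polynomial-size circuit $\Phi(x;\rho)$ with coins $\rho\in\{0,1\}^u$ such that $(Y',X)$, where $Y'=\Phi(X;\rho)$, is $\delta$-close to $(Y,X)$. Let $M(y,x)=\#\{\rho:\Phi(x;\rho)=y\}$. We need an estimate of $M$ that is never too large.

For $0\le i\le u$, let $g:\{0,1\}^u\to\{0,1\}^i$ be a random affine map. Consider the function that sends the coins of the source and $(\rho,i,g)$ to $(X,Y',i,g,g(\rho))$. Take an inverter whose failure probabilities, conditioned on each $i$, sum to at most $\delta/2$.

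Let $\theta_i(y,x)$ be the probability, over $g$ and uniform $v\in\{0,1\}^i$, that on input $(x,y,i,g,v)$ the inverter returns some $\rho$ with $\Phi(x;\rho)=y$ and $g(\rho)=v$. For every $(y,x)$ we have $\theta_i\le M/2^i$.

Now take $i=\lfloor\log M\rfloor$. By Markov's inequality, for all pairs $(y,x)$ outside a set of $(Y',X)$-probability $\delta$, the inverter succeeds with probability at least $1/2$ when $v=g(\rho)$ for a uniform preimage $\rho$. By pairwise independence, the density of this distribution of $(g,v)$ relative to the uniform one has second moment at most $1+2^i/M\le2$. Cauchy–Schwarz then gives $\theta_i\ge1/8$.

By Hoeffding's inequality and a union bound, polynomially many hard-wired samples estimate every $\theta_i(y,x)$ to within $1/32$. Let $i^*$ be the largest index whose estimate is at least $1/16$. Set $\ell=u-i^*+5$, or $\ell=\infty$ if there is no such index.

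For every input, $2^{-\ell}\le M/2^u$, so (1) holds. Outside the exceptional set, $\ell\le-\log(M/2^u)+6$. After clipping, the loss on $(Y,X)$ is at most $H(Y'\mid X)+7+2\delta(n+1)$. Fano's inequality gives $H(Y'\mid X)\le H(Y\mid X)+\delta n+1$, which completes the proof. ∎

### A.8 Proof of Theorem 4

*Necessity.* For (4), run the two samplers in sequence and multiply their probabilities. For (5), run the sampler for $(A|B)$. If its output agrees with the given $x_{A\cap S}$, return the remaining coordinates, and otherwise return $\bot$. The original evaluator gives the probability of each output.

*Construction.* Let $d\ge0$ satisfy (4) and (5). Put $N=\lambda^2$ and $n_e=\lceil Nd(e)\rceil+\lambda$. Let the $X_i$ be independent uniform strings of length $L=\max_en_e$. For each term $e=(A_e|B_e)$, draw a uniform *password* $P_e$ of $n_e$ bits. The context consists of the pairs

$$Z_e=\big(X_{A_e}\oplus O(0,e,X_{B_e},P_e),\ \ P_e\oplus O(1,e,X_{\mathrm{sc}(e)})\big),$$

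where $O$ is the oracle, with outputs of the appropriate lengths. Call these two oracle inputs the *special points* of $e$, of types 0 and 1.

*Upper bound.* The sampler guesses a password and uses it to decrypt the first component of $Z_e$. It outputs the result if the second component then decrypts to the guessed password, and outputs $\bot$ otherwise. At most one password can lead to a given output, and the evaluator finds and checks it through the second component. The loss is exactly $n_e$.

*Lower bound.* Fix $(A|B)$, put $T=A\cup B$, and take a predictor of polynomial size $s$. Mix it equally with the uniform distribution. This costs at most one bit and bounds the loss by $kL+1$.

Replace $Z_e$ by an independent uniform string whenever $\mathrm{sc}(e)\not\subseteq T$. The real experiment is recovered from this one by reprogramming the oracle at the special points of those terms. Each such point contains a uniform string of at least $\lambda$ bits that is independent of the evaluator's input and of the oracle in the modified experiment. So the expected loss changes by $O(sL2^{-\lambda})$.

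By Jensen's inequality, it now suffices to show that in the modified experiment the sampler outputs $X_A$ with probability at most $\mathrm{poly}(s)\,2^{-Nd(A|B)}$.

Fix $Z$, $X_B$, the sampler's coins and a background oracle. The *secrets* are the $X_i$ with $i\in A$ and the $P_e$ with $\mathrm{sc}(e)\subseteq T$. They remain uniform and independent. The true oracle is the background oracle, overwritten at the special points of these terms so as to agree with $Z$. We may assume that no query is repeated.

We encode each choice of secrets on which the sampler succeeds. First list the indices of the queries that hit special points, for which there are at most $(s+1)^{2\cdot3^k}$ possibilities. Then replay the run, with only $X_B$ known initially.

- At each hit, any unknown secrets that occur in the query become known. We call them *guessed*.
- The answer is determined by $Z$ together with $X_{A_e}$ for type 0, or $P_e$ for type 1. Any of these still unknown are appended to a record and become known.
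- At the end the output displays $X_A$. Any $X_i$ still unknown also counts as guessed. The remaining passwords are appended to the record.

The index list and the record allow the run to be replayed, so they determine all the secrets. The record omits exactly the guessed secrets. It therefore suffices to show that these have total length at least $Nd(A|B)$.

This is clear if some $X_i$ is guessed. Otherwise, let $e_1,\dots,e_t$ be the terms of the type-0 hits whose answers reveal a new $X_i$, in order. Put $S_0=B$ and $S_a=S_{a-1}\cup A_{e_a}$. Then $B_{e_a}\subseteq S_{a-1}$ and $S_t=T$.

Each $P_{e_a}$ is guessed. Indeed, it could have become known earlier only through the type-1 point of $e_a$, and that query contains all of $X_{A_{e_a}}$, so nothing new would have been revealed. By (5) and then (4), the guessed length is at least

$$N\sum_ad(e_a)\ge N\sum_ad(S_a\setminus S_{a-1}\mid S_{a-1})\ge N\,d(A|B).$$

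Counting encodings bounds the success probability by $2(s+1)^{2\cdot3^k}2^{-Nd(A|B)}$. ∎

## B Limitations and Future Work

Theorems 2 and 3 do not form an exact dichotomy. Lemma 2 needs unique keys, and we do not know whether arbitrary one-way functions suffice. We also do not know whether the context can be removed without public-key assumptions.

The classification concerns leading-order entropies, a fixed number of variables, and non-uniform observers. It is expressed through $\Gamma_k$, which has no known explicit description for $k\ge4$. This dependence cannot be avoided, since $\Gamma_k$ is a linear section of $\mathcal L_k$.

Our predictors may leave mass on $\bot$, and requiring exact normalization on the data space could change the laws. Theorem 4 is proved only relative to a random oracle. A standard-model version for generative predictors remains open.
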